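# Optimal Density Estimation with Low-Rank Sparse Grids for Smooth Graphical Models with Hidden Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse grid density estimators scale to large data sets, but their theory rests on bounded mixed derivatives, and their error bounds contain a logarithmic factor whose exponent grows with the dimension $d$. We replace this assumption by a probabilistic one and remove the logarithms. We consider densities on $[0,1]^d$ that, for each value of an arbitrary hidden variable, are products of $K$ functions of at most $r$ variables, with Hölder smoothness $s$ and an integrable product of Hölder norms. Thresholding the singular values of the hierarchical increments gives a mean integrated squared error of $\mathcal O(M^{-2s/(2s+r)})$ from $M$ samples. This is the minimax rate for a single $r$-dimensional density. The estimator is given neither the factorization nor the hidden variable, and it adapts to all $s/r$ in a prescribed interval. It is computed in one pass with $2^{\mathcal O(d)}M$ arithmetic operations and evaluated with $2^{\mathcal O(d)}$ operations. For $K=d$ factors whose norms are bounded by a sufficiently large constant, we show that the sample complexity in total variation is $2^{\Theta(d)}\epsilon^{-2-r/s}$.

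## 1 Introduction

Let $\mathcal S=\{\boldsymbol x_1,\dots,\boldsymbol x_M\}$, $M\ge2$, be a data set of independent samples from an unknown density $f$ on $\Omega=[0,1]^d$. We want an estimate $\hat f$ that is accurate, cheap to compute, and cheap to evaluate. If we only know that $f$ has smoothness $s$, the best possible mean integrated squared error is of order $M^{-2s/(2s+d)}$. Further assumptions are therefore needed in more than a few dimensions.

Peherstorfer, Pflüger, and Bungartz [19] discretize the spline smoothing estimator of [13] on sparse grids [5]. They demonstrate the method on large data sets and study its consistency for densities with bounded mixed derivatives. Their work raises two questions. Which probabilistic models are sparse grids suited for? And can a sparse grid method be optimal for these models in both accuracy and costs? Mixed smoothness alone leaves a dependence on $d$ in the rate, because its minimax risk contains a power of $\log M$ with exponent proportional to $d-1$ [17, 1]. A similar factor appears in the usual costs per data point.

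In statistics, the standard structural assumption is conditional independence. For positive densities that factor into functions of $r$ variables, Stone [20] obtained the rate $M^{-2s/(2s+r)}$ by maximum likelihood over spline spaces chosen according to $s$ and the interaction structure. Vandermeulen, Tai, and Aragam [23] reach this rate up to logarithms for positive Lipschitz Markov random fields. Their estimator is intractable, and they ask for a tractable one based on neural networks. Diffusion models attain the rate up to logarithms without knowing the factorization [15, 10], provided that the density is bounded below and a nonconvex training problem is solved globally.

These results require all variables to be observed. Integrating out a single hidden variable can destroy every conditional independence among the others. Finite mixtures of product densities are treated in [22] and, in two dimensions, in [8], with bounds that depend on the number of components. Arbitrary mixtures form a convex hull. For $s<r/2$, general entropy bounds for convex hulls [7] give the right rate through a search over a net. For $s>r/2$, they stop at about $M^{-1/2}$.

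We show that hidden variables of any kind leave the rate $M^{-2s/(2s+r)}$ unchanged, as long as the factors are smooth in the observed variables and the product of their norms is integrable. The rate is attained, without any logarithm, by a sparse grid estimator that runs in time linear in $M$. The estimator needs only an interval that contains $s/r$. The density may vanish, and it need only be bounded and $L^2$-close to the model. Our constants are exponential in $d$ and in the number of factors, and we prove that an exponential dependence on $d$ is unavoidable.

The logarithms in sparse grid estimates come from the many increments that have the same level sum. We prove that, for our densities, only boundedly many of them matter. If the nonzero levels of an increment are not all about equal, then its coefficients form matrices of small nuclear norm, with the fine directions as rows and the coarse directions as columns. This splitting depends only on the level, so it works for all factorizations and all their mixtures at once.

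Several ingredients are known. Spaces of mixed smoothness are algebras under suitable conditions [18], they contain smooth product densities [9], and tensor product wavelets have been used for products of pair functions in quantum chemistry [11]. Thresholding singular values is standard in matrix estimation [6, 14] and is applied to bivariate histograms in [8]. Thresholding in local blocks to avoid logarithmic losses goes back to [12].

We define the model in Sec. 2 and fix the sparse grid notation in Sec. 3. In Sec. 4 we introduce the estimator, bound its costs, and prove the main result, Theorem 4.6. Sec. 5 contains lower bounds.

## 2 Graphical models with hidden variables

For $s>0$ and $m=\lceil s\rceil-1$, let $\|\psi\|_{C^s}$ be the maximum of the sup norms of the derivatives of $\psi$ up to order $m$ and of the $(s-m)$-Hölder constants of those of order $m$. Let $\sigma,L>0$ and $r,K\in\mathbb N$. A *smooth product* is a function on $\Omega$ of the form

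$$\prod_{e=1}^K\psi_e(\boldsymbol x_{S_e}),\qquad S_e\subset\{1,\dots,d\},\quad 1\le|S_e|\le r,\quad \|\psi_e\|_{C^{\sigma|S_e|}}\le1. \tag{2.1}$$

We denote by $\mathcal G(\sigma,r,K,L)$ the set of all functions

$$g(\boldsymbol x)=\int g_z(\boldsymbol x)\,\mu(\mathrm dz), \tag{2.2}$$

where $\mu$ is a measure of total mass at most $L$ on any measurable space, $(z,\boldsymbol x)\mapsto g_z(\boldsymbol x)$ is measurable, and every $g_z$ is a smooth product. Both the factors and the sets $S_e$ may depend on $z$. A density $f$ in this class satisfies $1\le\|f\|_\infty\le L$.

The bound on the norms in (2.1) is only a normalization, because the norms can be absorbed into $\mu$. Factors of smoothness $s$ in at most $r$ variables are covered by $\sigma=s/r$. We write

$$\kappa=\frac{2\sigma}{2\sigma+1}=\frac{2s}{2s+r}.$$

For example, consider a Bayesian network in which each observed node has at most $r-1$ observed parents and no hidden node has an observed parent. If the conditional densities of the observed nodes have Hölder norms at most $\Lambda$ in their observed arguments, then $K=d$ and $L=\Lambda^d$. The hidden part of the network is unrestricted. Already $r=1$ covers hidden Markov models, infinite latent class models, and deep generative models with conditionally independent smooth outputs.

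A strictly positive $C^s$ density that is Markov with respect to a graph of clique number $r$ also belongs to the class, for some $L$. Indeed, its Hammersley–Clifford factors are products and quotients of restrictions of the density [16]. Mixtures of such fields over different graphs are included as well.

## 3 Sparse grids

We use the orthonormal, discontinuous variant of sparse grids [2, 26]. Fix $p\in\mathbb N$. Let $U_j$ be the space of functions on $[0,1]$ that are polynomials of degree less than $p$ on each dyadic interval of length $2^{-j}$. The hierarchical increments are $W_0=U_0$ and $W_j=U_j\ominus U_{j-1}$. If $\chi_1,\dots,\chi_p$ is an orthonormal basis of $W_1$, then the functions $2^{j/2}\chi_a(2^jx-i)$, $0\le i<2^j$, form an orthonormal basis of $W_{j+1}$.

For a level $\boldsymbol l\in\mathbb N_0^d$, let $|\boldsymbol l|=\sum_kl_k$, and let $U_{\boldsymbol l}$ and $W_{\boldsymbol l}$ be the tensor product spaces. We denote the orthogonal projection onto $W_{\boldsymbol l}$ by $P_{\boldsymbol l}$. Then $L^2(\Omega)$ is the orthogonal sum of all $W_{\boldsymbol l}$.

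An *$\boldsymbol l$-cell* is a dyadic box with side lengths $2^{-l_k}$. Expanding in Legendre polynomials shows that, on every $\boldsymbol l$-cell $c$,

$$\|u\|_{L^\infty(c)}\le p^d\,2^{|\boldsymbol l|/2}\,\|u\|_{L^2(c)}\qquad\text{for all }u\in U_{\boldsymbol l}. \tag{3.3}$$

In particular, the one-dimensional projections $P_j$ have norm at most $2p$ on $L^\infty$.

The empirical increment $\tilde f_{\boldsymbol l}\in W_{\boldsymbol l}$ is defined by

$$(\tilde f_{\boldsymbol l},u)_{L^2}=\frac1M\sum_{i=1}^Mu(\boldsymbol x_i)\qquad\text{for all }u\in W_{\boldsymbol l}. \tag{3.4}$$

The sum of these increments over a set of levels solves the Galerkin equation of [19] in the corresponding space, with regularization parameter zero.

## 4 Density estimation with low-rank sparse grids

The method has two fixed parameters, the order $p$ and a number $\beta\in(0,1)$. It adapts to all $\sigma$ with

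$$\frac{1-\beta}{2\beta}<\sigma<p. \tag{4.5}$$

Unless stated otherwise, $C$ and $c$ denote positive constants that depend only on $p,\beta,r,\sigma$ and may change from line to line. We write $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_*$ for the spectral, Frobenius, and nuclear norm of a matrix.

**4.1 The estimator** Fix a level $\boldsymbol l\ne\boldsymbol 0$ and set $v_k=\lceil\sqrt{l_k}\,\rceil\le l_k$. We call the $(\boldsymbol l-\boldsymbol v)$-cells *windows*. Since $v_k\ge1$ whenever $l_k\ge1$, the projection $P_{\boldsymbol l}$ commutes with the restriction to a window $Q$. The restriction $W_{\boldsymbol l,Q}$ of $W_{\boldsymbol l}$ to $Q$ is a tensor product of spaces of dimension at most $p2^{v_k}$.

Next we split the directions. The function

$$t\mapsto\sum_{k=1}^d\operatorname{sign}(l_k-t)\min\{v_k,|l_k-t|\}$$

is continuous, nonnegative at $0$, and nonpositive at $\max_kl_k$. Let $t$ be its smallest zero between these points, and set

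$$A=\{k:l_k>t\},\qquad B=\{k:l_k\le t\},\qquad w_k=\min\{v_k,|l_k-t|\}.$$

By the choice of $t$,

$$w(\boldsymbol l):=\sum_{k\in A}w_k=\sum_{k\in B}w_k. \tag{4.6}$$

We arrange the coefficients of a function in $W_{\boldsymbol l,Q}$ as a matrix. Its rows correspond to the basis functions in the directions $A$, and its columns to those in the directions $B$. If one of the two sets is empty, the matrix is a vector. Let $\rho\le R$ be the two numbers $2^{\sum_{k\in A}v_k}$ and $2^{\sum_{k\in B}v_k}$. The shorter side of the matrix is at most $p^d\rho$, the longer side is at most $p^dR$, and

$$\rho R=2^{|\boldsymbol v|}=2^{|\boldsymbol l|}|Q|. \tag{4.7}$$

Let $\hat H_{\boldsymbol l}\ge1$ be the maximum of the histogram density of $\mathcal S$ on the $\boldsymbol l$-cells. We define the set of levels and the thresholds by

$$I=\{\boldsymbol l\in\mathbb N_0^d:\ |\boldsymbol l|+|\boldsymbol v|\le\beta\log_2M\},\qquad \tau_{\boldsymbol l}=32\,p^{2d}\sqrt{\hat H_{\boldsymbol l}R/M},$$

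and we write $I'=I\setminus\{\boldsymbol 0\}$. Let $\mathrm S_\tau$ be the map that replaces each singular value $\varsigma$ of a matrix by $(\varsigma-\tau)_+$. For $\boldsymbol l\in I'$, we apply $\mathrm S_{\tau_{\boldsymbol l}}$ to the matrix of $\tilde f_{\boldsymbol l}$ in every window and call the resulting function $\hat f_{\boldsymbol l}$. The estimator is

$$\hat f=\tilde f_{\boldsymbol 0}+\sum_{\boldsymbol l\in I'}\hat f_{\boldsymbol l}. \tag{4.8}$$

Its integral is one, because the constant function lies in $W_{\boldsymbol 0}$.

**4.2 Computational properties** We count real arithmetic operations, square roots, rounding, array accesses, and uniform random numbers at unit cost. As usual, we count the singular value decomposition of an $a\times a'$ matrix as $\mathcal O(aa'\min\{a,a'\})$ operations. To avoid visiting every level for every data point, we round the levels, as in multilevel structures for range searching [3].

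THEOREM 4.1. *Let $\delta=(1-\beta)/3$. Given $M$, the estimator (4.8) can be computed in one pass over the data with $C^dM$ operations and memory $C^dM^{1-\delta}$. Afterwards, one evaluation of $\hat f$ takes $C^d$ operations. Here $C$ depends only on $p$ and $\beta$.*

*Proof.* Let $n=\log_2M$ and $h=\lceil\delta n/d\rceil$. For $\boldsymbol l\in I$, let $\boldsymbol l^+$ arise by rounding each $l_k$ up to a multiple of $h$. Then

$$|\boldsymbol l^+|\le|\boldsymbol l|+d(h-1)\le(\beta+\delta)n.$$

The integer vectors $\boldsymbol l^+/h$ have sum at most $d/\delta$. Hence there are at most $2^{d+d/\delta}$ different grids $\boldsymbol l^+$, each with at most $M^{\beta+\delta}$ cells. In one pass we accumulate the $p^d$ empirical Legendre moments of every cell of these grids. This takes $C^d$ operations per data point.

For each $\boldsymbol l\in I$, the one-dimensional two-scale transforms yield $\tilde f_{\boldsymbol l}$ and $\hat H_{\boldsymbol l}$ from the moments on $\boldsymbol l^+$ with $C^dM^{\beta+\delta}$ operations. The singular value decompositions of this level take $C^d2^{|\boldsymbol l|}\rho\le C^dM^\beta$ operations. We then transform the result back and add it to a function $F_{\boldsymbol l^+}\in U_{\boldsymbol l^+}$. Since

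$$|I|\le\sum_{\boldsymbol l\in\mathbb N_0^d}2^{\delta(n-|\boldsymbol l|)}\le C^dM^\delta,$$

all levels together take $C^dM^{\beta+2\delta}=C^dM^{1-\delta}$ operations. Finally, $\hat f$ is the sum of the at most $C^d$ functions $F_{\boldsymbol l^+}$, and each of them is evaluated from a single cell. ∎

**4.3 Low-rank structure of the increments** The next theorem is the core of the paper. Its first bound expresses mixed smoothness. That bound implies the second one without the factor $2^{-\eta w(\boldsymbol l)/2}$, and it is this factor that removes the logarithms.

THEOREM 4.2. *Let $0<\sigma<p$ and $g\in\mathcal G(\sigma,r,K,L)$. Set $\gamma=\min\{\sigma,p-\sigma\}$ and $\eta=\min\{1,\gamma/(2r)\}$. For $\boldsymbol l\neq\boldsymbol 0$, let $\Gamma_{\boldsymbol l,Q}$ be the matrix of $P_{\boldsymbol l}g$ in the window $Q$. Then*

$$\|P_{\boldsymbol l}g\|_\infty\le C^{d+K}L\,2^{-\sigma|\boldsymbol l|},\qquad \|\Gamma_{\boldsymbol l,Q}\|_*\le C^{d+K}L\,\sqrt{\rho|Q|}\;2^{-\sigma|\boldsymbol l|-\eta w(\boldsymbol l)/2}. \tag{4.9}$$

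*Proof.* Both left-hand sides are norms of linear images of $g$. By (2.2), it suffices to treat one smooth product with $L=1$. We append the $d$ constant factors $1$ with the sets $\{1\},\dots,\{d\}$. We may then assume that $K\ge d$ and that each direction $k$ lies in $\nu_k\ge1$ of the sets $S_e$, and we prove the bounds with $C^K$.

*Step 1: Expansion of the factors.* Let $q=\lceil\sigma r\rceil$. On each dyadic cube of side length $2^{-j}$, replace $\psi_e$ by its Taylor polynomial of degree $\lceil\sigma|S_e|\rceil-1$ at the center. The error is at most $C2^{-\sigma|S_e|j}$. Taking differences of consecutive approximations gives

$$\psi_e=\sum_{j\ge0}\psi_{e,j},\qquad\|\psi_{e,j}\|_\infty\le C2^{-\sigma|S_e|j},$$

where $\psi_{e,j}$ is a polynomial of degree less than $q$ on each of these cubes. Thus

$$g=\sum_{\boldsymbol j\in\mathbb N_0^K}g_{\boldsymbol j},\qquad g_{\boldsymbol j}=\prod_e\psi_{e,j_e},$$

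with absolute and uniform convergence. In the variable $x_k$, the function $g_{\boldsymbol j}$ is a piecewise polynomial of degree less than $q\nu_k$ on the dyadic intervals of level $J_k=\max\{j_e:k\in S_e\}$. Because $\sum_k\nu_k\le rK$, we have $\prod_kq\nu_k\le(2q)^{rK}$.

Fix $\boldsymbol j$. For each $k$, choose one $e$ with $k\in S_e$ and $j_e=J_k$, and say that $e$ *owns* $k$. Define

$$D_e=\sum_{k\in S_e\text{ owned by }e}|j_e-l_k|\;+\sum_{k\in S_e\text{ not owned by }e}j_e,\qquad D=D(\boldsymbol j)=\sum_eD_e.$$

The number $D_e$ is at least the distance from $j_e$ to the set $\{0\}\cup\{l_k:k\in S_e\}$, which has at most $r+1$ elements. Therefore

$$\sum_{\boldsymbol j}2^{-\gamma D(\boldsymbol j)/2}\le\Big((r+1)\sum_{i\in\mathbb Z}2^{-\gamma|i|/2}\Big)^K\le C^K. \tag{4.10}$$

*Step 2: Size of one term.* Let $u$ be a univariate piecewise polynomial of degree less than $n$ on the intervals of level $J$. We claim that

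$$\|P_lu\|_\infty\le Cn^{2p}2^{-p(l-J)_+}\|u\|_\infty.$$

For $l\le J$, this is the boundedness of $P_l$. For $l>J$, Markov's inequality for polynomials gives $|u^{(p)}|\le(2n^22^J)^p\|u\|_\infty$ on every piece. By Taylor's formula, $u$ is within $Cn^{2p}2^{-p(l-J)}\|u\|_\infty$ of a function in $U_{l-1}$. The claim follows because $P_l$ vanishes on $U_{l-1}$.

We apply the claim in one direction after the other and obtain $\|P_{\boldsymbol l}g_{\boldsymbol j}\|_\infty\le C^K2^{-E}$, where

$$E=\sigma\sum_e|S_e|j_e+p\sum_k(l_k-J_k)_+.$$

Read the first sum as a sum over the pairs $(e,k)$ with $k\in S_e$. The pairs in which $e$ owns $k$ contribute $\sigma\sum_kJ_k$, and every other pair contributes $\sigma j_e\ge\gamma j_e$. Moreover,

$$\sigma J_k+p(l_k-J_k)_+\ge\sigma l_k+\gamma|J_k-l_k|.$$

Hence $E\ge\sigma|\boldsymbol l|+\gamma D$, that is,

$$\|P_{\boldsymbol l}g_{\boldsymbol j}\|_\infty\le C^K2^{-\sigma|\boldsymbol l|-\gamma D}. \tag{4.11}$$

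Together with (4.10), this proves the first bound in (4.9).

*Step 3: Rank of one term.* Call $e$ *crossing* if $S_e$ meets both $A$ and $B$. We claim that

$$j_e\le l_k-w_k+2D_e\qquad\text{for all crossing }e\text{ and all }k\in S_e. \tag{4.12}$$

If $e$ does not own all of its directions, then $j_e\le D_e$, and (4.12) follows from $w_k\le l_k$. Otherwise, $e$ owns both $k$ and a direction $k'$ on the other side of the splitting. Since $t$ lies between $l_k$ and $l_{k'}$,

$$w_k\le|l_k-l_{k'}|\le|j_e-l_k|+|j_e-l_{k'}|\le D_e.$$

Adding this to $j_e\le l_k+D_e$ gives (4.12).

Let $G$ be the product of the crossing factors $\psi_{e,j_e}$. Set $\Delta_k=\sum_{e:k\in S_e}D_e$, so that $\sum_k\Delta_k\le rD$. The $k$-th side of $Q$ has level $l_k-v_k\le l_k-w_k$. By (4.12), it splits into at most $2^{v_k-w_k+2\Delta_k}$ intervals on which $G$ is a polynomial in $x_k$ of degree less than $q\nu_k$. On $Q$, all the functions $G(\cdot,\boldsymbol x_B)$ therefore lie in one space of dimension at most

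$$\prod_{k\in A}q\nu_k\,2^{v_k-w_k+2\Delta_k}\le C^K\,2^{\sum_{k\in A}v_k}\,2^{-w(\boldsymbol l)+2rD}.$$

By (4.6), the same holds with $A$ and $B$ exchanged. Consequently, $G$ is on $Q$ a sum of at most $C^K\rho\,2^{-w(\boldsymbol l)+2rD}$ products $u(\boldsymbol x_A)u'(\boldsymbol x_B)$.

Every other factor of $g_{\boldsymbol j}$ depends only on $\boldsymbol x_A$ or only on $\boldsymbol x_B$, and $P_{\boldsymbol l}$ maps products to products. The same number thus bounds the rank of the matrix $\Gamma_{\boldsymbol j}$ of $P_{\boldsymbol l}g_{\boldsymbol j}$ in $Q$. This rank is also at most $p^d\rho$. The geometric mean of the two bounds, with weights $\eta$ and $1-\eta$, gives

$$\operatorname{rank}\Gamma_{\boldsymbol j}\le C^K\rho\,2^{-\eta w(\boldsymbol l)+\gamma D}.$$

*Step 4: Summation.* We have $\|\Gamma_{\boldsymbol j}\|_F\le|Q|^{1/2}\|P_{\boldsymbol l}g_{\boldsymbol j}\|_\infty$. With (4.11), it follows that

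$$\|\Gamma_{\boldsymbol j}\|_*\le\sqrt{\operatorname{rank}\Gamma_{\boldsymbol j}}\;\|\Gamma_{\boldsymbol j}\|_F\le C^K\sqrt{\rho|Q|}\;2^{-\sigma|\boldsymbol l|-\eta w(\boldsymbol l)/2-\gamma D/2}.$$

Summing over $\boldsymbol j$ with (4.10) proves the second bound. ∎

There are $\binom{m+d-1}{d-1}$ levels with sum $m$. Once they are weighted with the gain in (4.9), their total is bounded independently of $m$.

LEMMA 4.3. *For every $a>0$ there is a constant $C_a$ such that $\sum_{|\boldsymbol l|=m}2^{-2aw(\boldsymbol l)}\le C_a^d$ for all $m\ge1$.*

*Proof.* We have $2w(\boldsymbol l)=\sum_k\min\{v_k,|l_k-t|\}$. Replacing $t$ by $i=\lfloor t\rfloor\in\{0,\dots,m\}$ changes this sum by at most $d$. The sum in the lemma is therefore at most

$$2^{ad}\sum_{T\subset\{1,\dots,d\}}\ \sum_{i=0}^m\ \sum_{|\boldsymbol l|=m}\ \prod_{k\in T}2^{-a|l_k-i|}\prod_{k\notin T}2^{-a\sqrt{l_k}}.$$

If $T\ne\emptyset$, the integers $l_k-i$ for $k\in T$ and $l_k$ for $k\notin T$ determine $i$ and $\boldsymbol l$, because they add up to $m-i|T|$. The contribution of $T$ is thus bounded by a product of $d$ convergent series.

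If $T=\emptyset$, we use $\sum_k\sqrt{l_k}\ge\sqrt m$ to bound the contribution by

$$(m+1)2^{-a\sqrt m/2}\Big(\sum_{j\ge0}2^{-a\sqrt j/2}\Big)^d.$$

The factor in front is bounded in $m$, and there are $2^d$ sets $T$. ∎

**4.4 Selection of the threshold** We now show that $\tau_{\boldsymbol l}$ dominates the sampling noise, so that no cross validation is needed. For a matrix $\Theta$ with singular values $\varsigma_1\ge\varsigma_2\ge\cdots$, let

$$\mathcal E_\tau(\Theta)=\sum_i\min\{\varsigma_i,\tau\}^2=\min_X\big(\|\Theta-X\|_F^2+\tau^2\operatorname{rank}X\big). \tag{4.13}$$

The second equality is the Eckart–Young theorem. The following lemma is of a standard type, cf. [14].

LEMMA 4.4. *Let $\hat\Theta=\mathrm S_\tau(\Theta+Z)$. Then $\|\hat\Theta-\Theta\|_F^2\le2\mathcal E_\tau(\Theta)+2\|Z\|_F^2$. If $\|Z\|\le\tau/2$, then*

$$\|\hat\Theta-\Theta\|_F^2\le64\,\mathcal E_\tau(\Theta)\qquad\text{and}\qquad\tau^2\operatorname{rank}\hat\Theta\le4\,\mathcal E_\tau(\Theta).$$

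*Proof.* The map $\mathrm S_\tau$ is the proximal map of $\tau\|\cdot\|_*$ [6] and hence nonexpansive in the Frobenius norm. Since $\|\mathrm S_\tau(\Theta)-\Theta\|_F^2=\mathcal E_\tau(\Theta)$, the first claim follows.

Now let $\|Z\|\le\tau/2$, and let $k$ be the number of $\varsigma_i>\tau/2$. Then

$$\mathcal E_\tau(\Theta)\ge k\tau^2/4+\sum_{i>k}\varsigma_i^2,$$

and Weyl's inequality gives $\operatorname{rank}\hat\Theta\le k$. Let $\Theta_k$ be the singular value decomposition of $\Theta$ truncated at rank $k$. The matrix $\hat\Theta-\Theta_k$ has rank at most $2k$ and spectral norm at most $\tau+\tau/2+\tau/2$. Hence $\|\hat\Theta-\Theta\|_F^2\le16k\tau^2+2\sum_{i>k}\varsigma_i^2$, which proves the remaining claims. ∎

LEMMA 4.5. *Let $b=\|f\|_\infty<\infty$. For $\boldsymbol l\in I'$, let $Z_{\boldsymbol l,Q}$ be the matrix of $\tilde f_{\boldsymbol l}-P_{\boldsymbol l}f$ in the window $Q$, and let $\mathcal B_{\boldsymbol l,Q}$ be the event $\|Z_{\boldsymbol l,Q}\|>\tau_{\boldsymbol l}/2$. Then $\mathbb E\hat H_{\boldsymbol l}\le4b$, and*

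$$\sum_{\boldsymbol l\in I'}\sum_Q\mathbb E\Big[\big(\|Z_{\boldsymbol l,Q}\|_F^2+2^{|\boldsymbol v|}/M\big)\mathbf 1_{\mathcal B_{\boldsymbol l,Q}}\Big]\le\frac{C^db}M. \tag{4.14}$$

*Proof.* Let $n=M2^{-|\boldsymbol l|}$. The definition of $I$ gives $n\ge2^{|\boldsymbol v|}\ge R$. Since $|\boldsymbol v|\ge\sqrt{|\boldsymbol l|}$, we also have $n\ge|\boldsymbol l|/2$. The number $N_c$ of data points in an $\boldsymbol l$-cell $c$ is binomial with mean at most $bn$. By Jensen's inequality,

$$n\,\mathbb E\hat H_{\boldsymbol l}=\mathbb E\max_cN_c\le\ln\sum_c\mathbb E\,\mathrm e^{N_c}\le|\boldsymbol l|\ln2+(\mathrm e-1)bn\le4bn.$$

Let $H\ge1$ be the largest average of $f$ over an $\boldsymbol l$-cell. Chernoff's bound for this cell gives $\Pr(\hat H_{\boldsymbol l}<H/2)\le\mathrm e^{-Hn/8}\le\mathrm e^{-R/8}$.

Let $u\in W_{\boldsymbol l,Q}$ have $L^2$ norm one. By (3.3), $\|u\|_\infty\le p^d2^{|\boldsymbol l|/2}$ and $\int u^2f\le p^{2d}H$. Bernstein's inequality [4, Theorem 2.10] states that, with probability at least $1-\mathrm e^{-y}$,

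$$\frac1M\sum_iu(\boldsymbol x_i)-\int uf\le\sqrt{\frac{2y\int u^2f}{M}}+\frac{y\|u\|_\infty}{3M}.$$

For $y=6p^dR$, the right-hand side is at most $5.5\,p^{2d}\sqrt{HR/M}$, because $2^{|\boldsymbol l|}R\le M$.

The unit spheres of the row and column spaces have $1/4$-nets with at most $9^{p^dR}$ points each. The spectral norm is at most twice the maximum of the bilinear form on these nets [24, Sec. 4.4]. Each pair of net points defines a function $u$ as above. Since $81^{p^dR}\mathrm e^{-y}\le\mathrm e^{-R}$, we obtain $\|Z_{\boldsymbol l,Q}\|\le11p^{2d}\sqrt{HR/M}$ with probability at least $1-\mathrm e^{-R}$. As $11\sqrt2<16$, it follows that

$$\Pr(\mathcal B_{\boldsymbol l,Q})\le2\mathrm e^{-R/8}.$$

Each of the at most $p^d2^{|\boldsymbol v|}$ entries of $Z_{\boldsymbol l,Q}$ is a mean of $M$ independent centered variables, which have variance at most $b$ and modulus at most $2p^d\sqrt M$. Its fourth moment is thus at most $7p^{2d}b^2/M^2$. Hence

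$$\big(\mathbb E\|Z_{\boldsymbol l,Q}\|_F^4\big)^{1/2}\le C^db\,2^{|\boldsymbol v|}/M.$$

By the Cauchy–Schwarz inequality, the $2^{|\boldsymbol l|-|\boldsymbol v|}$ windows of level $\boldsymbol l$ contribute at most $C^db\,2^{|\boldsymbol l|}\mathrm e^{-R/16}/M$ to (4.14). Finally, $R\ge2^{\sqrt{|\boldsymbol l|}/2}$ implies $2^{|\boldsymbol l|}\mathrm e^{-R/16}\le C2^{-|\boldsymbol l|}$, and $\sum_{\boldsymbol l}2^{-|\boldsymbol l|}=2^d$. ∎

**4.5 Asymptotic properties** We can now prove the main result. It holds for every sample size and does not require $f$ to lie in the model.

THEOREM 4.6. *Let $\sigma$ satisfy (4.5), and let $f$ be a bounded density on $[0,1]^d$. For all $r,K,L$ and every $g\in\mathcal G(\sigma,r,K,L)$, the estimator (4.8) satisfies*

$$\mathbb E\|\hat f-f\|_2^2\le128\,\|f-g\|_2^2+C^{d+K}\big(L^2+\|f\|_\infty\big)\,M^{-2\sigma/(2\sigma+1)}.$$

*In particular, if $f\in\mathcal G(\sigma,r,K,L)$ and $s=\sigma r$, then*

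$$\mathbb E\|\hat f-f\|_2^2\le C^{d+K}L^2M^{-2s/(2s+r)}.$$

*In this case, storing the thresholded matrices in factored form takes at most $C^{d+K}L^2M^{r/(2s+r)}$ numbers in expectation.*

*Proof.* Let $b=\|f\|_\infty$, and let $\Theta_{\boldsymbol l,Q}$ and $\hat\Theta_{\boldsymbol l,Q}$ be the matrices of $P_{\boldsymbol l}f$ and $\hat f_{\boldsymbol l}$. By orthogonality,

$$\|\hat f-f\|_2^2=\|\tilde f_{\boldsymbol 0}-P_{\boldsymbol 0}f\|_2^2+\sum_{\boldsymbol l\in I'}\sum_Q\|\hat\Theta_{\boldsymbol l,Q}-\Theta_{\boldsymbol l,Q}\|_F^2+\sum_{\boldsymbol l\notin I}\|P_{\boldsymbol l}f\|_2^2.$$

The first term has expectation at most $p^db/M$. For the second term we use Lemmas 4.4 and 4.5, together with the inequality $\mathcal E_\tau(\Theta)\le2\|\Theta-\Gamma\|_F^2+2\mathcal E_\tau(\Gamma)$, which follows from (4.13). With $T_{\boldsymbol l}=\sum_Q\mathbb E\,\mathcal E_{\tau_{\boldsymbol l}}(\Gamma_{\boldsymbol l,Q})$, we obtain

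$$\mathbb E\|\hat f-f\|_2^2\le128\|f-g\|_2^2+128\sum_{\boldsymbol l\in I'}T_{\boldsymbol l}+2\sum_{\boldsymbol l\notin I}\|P_{\boldsymbol l}g\|_2^2+\frac{C^db}M. \tag{4.15}$$

We first bound the omitted levels. For $\boldsymbol l\notin I$, we have $1\le M^{-\kappa}2^{\kappa(|\boldsymbol l|+|\boldsymbol v|)/\beta}$. Theorem 4.2 gives

$$\sum_{\boldsymbol l\notin I}\|P_{\boldsymbol l}g\|_2^2\le C^{d+K}L^2M^{-\kappa}\Big(\sum_{j\ge0}2^{-2\sigma j+\kappa(j+\lceil\sqrt j\rceil)/\beta}\Big)^d.$$

The series converges, because (4.5) implies $\kappa/\beta<2\sigma$.

We turn to $T_{\boldsymbol l}$. By (4.13),

$$\mathcal E_\tau(\Gamma_{\boldsymbol l,Q})\le\min\big\{\|\Gamma_{\boldsymbol l,Q}\|_F^2,\ p^d\rho\tau^2,\ \tau\|\Gamma_{\boldsymbol l,Q}\|_*\big\}.$$

Lemma 4.5 gives $\mathbb E\tau_{\boldsymbol l}^2\le C^dbR/M$. We insert this bound, (4.9), and (4.7), and we use $\sum_Q|Q|=1$. The result is

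$$T_{\boldsymbol l}\le C^{d+K}(L^2+b)\min\Big\{2^{-2\sigma|\boldsymbol l|},\ \frac{2^{|\boldsymbol l|}}M,\ \sqrt{\frac{2^{|\boldsymbol l|}}M}\;2^{-\sigma|\boldsymbol l|-\eta w(\boldsymbol l)/2}\Big\}.$$

Set $y=|\boldsymbol l|-(\log_2M)/(2\sigma+1)$. The three entries of the minimum equal $M^{-\kappa}$ times

$$2^{-2\sigma y},\qquad2^y,\qquad2^{(1/2-\sigma)y-\eta w(\boldsymbol l)/2}.$$

With $a=\min\{1,2\sigma\}$, the smaller of the first two is at most $2^{-a|y|}$. The third is at most $2^{p|y|-\eta w(\boldsymbol l)/2}$. We take the geometric mean of these two bounds, giving weight $\theta=a/(2a+2p)$ to the latter, and find

$$T_{\boldsymbol l}\le C^{d+K}(L^2+b)\,M^{-\kappa}\,2^{-a|y|/2}\,2^{-\theta\eta w(\boldsymbol l)/2}.$$

Lemma 4.3 bounds the sum of the last factor over all levels with a given $|\boldsymbol l|$. The remaining sum over $|\boldsymbol l|$ is geometric. Hence

$$\sum_{\boldsymbol l\in I'}T_{\boldsymbol l}\le C^{d+K}(L^2+b)M^{-\kappa},$$

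and (4.15) proves the first claim. The second follows with $g=f$, since then $b\le L\le L^2$.

For the last claim, again let $g=f$. A factored matrix takes at most $2p^dR\operatorname{rank}\hat\Theta_{\boldsymbol l,Q}$ numbers. Outside $\mathcal B_{\boldsymbol l,Q}$, this is at most $8p^dM\mathcal E_{\tau_{\boldsymbol l}}(\Theta_{\boldsymbol l,Q})$, by Lemma 4.4 and $\tau_{\boldsymbol l}^2\ge R/M$. On $\mathcal B_{\boldsymbol l,Q}$, it is at most $2p^{2d}2^{|\boldsymbol v|}$. By (4.14), the expected total is at most

$$C^d\Big(b+M\sum_{\boldsymbol l\in I'}T_{\boldsymbol l}\Big)\le C^{d+K}L^2M^{1-\kappa}.$$

Recording the level and position of each nonzero matrix changes only $C$. ∎

**4.6 Non-negativity, sampling, and marginals** Like the estimator of [19], $\hat f$ can take negative values. Because $\int\hat f=1$, its positive part satisfies $\int\hat f_+\ge1$, and $f^*=\hat f_+/\int\hat f_+$ is a density. We can sample from $f^*$ without computing the normalizing constant.

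THEOREM 4.7. *We have $\|f^*-f\|_1\le2\|\hat f-f\|_2$. After a preprocessing step within the costs of Theorem 4.1, an exact sample from $f^*$ takes at most $C^d\|\hat f\|_2$ operations in expectation, given the data.*

*Proof.* Since $f\ge0$, we have $\|\hat f_+-f\|_1\le\|\hat f-f\|_2$. Moreover, $\|f^*-\hat f_+\|_1=\int\hat f_+-1\le\|\hat f_+-f\|_1$. This gives the first claim.

The at most $C^d$ functions $F_{\boldsymbol l^+}$ in the proof of Theorem 4.1 are mutually orthogonal, since they consist of different increments. Replace each of them, cell by cell, by the right-hand side of (3.3), and let $\bar f$ be the sum of the results. Then $\bar f\ge\hat f_+$, and

$$\int\bar f\le p^d\sum\|F_{\boldsymbol l^+}\|_2\le C^d\|\hat f\|_2.$$

The normalized $\bar f$ is a mixture of uniform distributions on boxes. The alias method [25] draws a box in constant time after linear preprocessing. We draw a uniform point $\boldsymbol x$ in this box and accept it with probability $\hat f_+(\boldsymbol x)/\bar f(\boldsymbol x)$. The accepted point has density $f^*$, and the expected number of trials is at most $\int\bar f$. ∎

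Marginalization also remains simple. Integrating out $x_k$ deletes all increments with $l_k>0$, and by Jensen's inequality it does not increase the $L^2$ error.

## 5 Lower bounds

**5.1 Arbitrary estimators** For every $L>1$ and $d\ge r$, our class contains all densities that depend on $r$ fixed variables and are close enough to $1$ in $C^s$. The classical lower bound for such densities shows that the rate in Theorem 4.6 is optimal. The following version of that argument also captures the dimension.

THEOREM 5.1. *There are constants $c,\Lambda_0>0$, depending only on $\sigma$ and $r$, such that for all $d\ge r$, all $\Lambda\ge\Lambda_0$, and every estimator $\check f$,*

$$\sup_f\mathbb E\|\check f-f\|_1\ge c\min\big\{1,(2^d/M)^{\sigma/(2\sigma+1)}\big\},$$

*where the supremum is over the densities in $\mathcal G(\sigma,r,d,\Lambda^d)$.*

*Proof.* Let $s=\sigma r$. Fix $C^\infty$ densities $a_0$ and $a_1$ with compact supports in $(0,\frac12)$ and $(\frac12,1)$. Fix a nonzero $\varphi\in C_c^\infty((0,1)^r)$ with $\int\varphi=0$ and $|\varphi|\le\frac12$. Set $m=\lceil(M2^{r-d})^{1/(2s+r)}\rceil$.

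Consider signs $\omega_{\boldsymbol z,\boldsymbol i}$ indexed by $\boldsymbol z\in\{0,1\}^{\{r+1,\dots,d\}}$ and $\boldsymbol i\in\{0,\dots,m-1\}^r$, and define

$$f_\omega(\boldsymbol x)=2^{r-d}\sum_{\boldsymbol z}\Big(1+m^{-s}\sum_{\boldsymbol i}\omega_{\boldsymbol z,\boldsymbol i}\,\varphi\big(m(x_1,\dots,x_r)-\boldsymbol i\big)\Big)\prod_{k>r}a_{z_k}(x_k).$$

The factors have Hölder norms bounded independently of $m$. Thus every $f_\omega$ is a density in $\mathcal G(\sigma,r,d,\Lambda_0^d)$ for a suitable $\Lambda_0$.

The $N=2^{d-r}m^r$ signs act on disjoint sets. Changing one sign changes $f_\omega$ by $2\|\varphi\|_1m^{-s}/N$ in $L^1$. The $\chi^2$ divergence between the two densities is at most $2m^{-2s}/N\le2/M$. The two laws of the data set therefore have Kullback–Leibler divergence at most $2$. Every test between them has a sum of error probabilities of at least $\mathrm e^{-2}/2$ [21, Lemma 2.6].

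As in Assouad's lemma, we average over $\omega$ and add up the errors on the $N$ disjoint sets. This bounds the risk from below by $\mathrm e^{-2}\|\varphi\|_1m^{-s}/2$, which proves the claim. ∎

Fix $s$, $r$, and $\Lambda\ge\Lambda_0$, and choose $p$ and $\beta$ such that (4.5) holds for $\sigma=s/r$. For $0<\epsilon<c$, let $M(\epsilon)$ be the number of samples needed to estimate all densities in $\mathcal G(s/r,r,d,\Lambda^d)$ with expected $L^1$ error at most $\epsilon$. Theorems 4.6, 4.7, and 5.1 give

$$c\,2^d\,\epsilon^{-2-r/s}\le M(\epsilon)\le C^d\,\epsilon^{-2-r/s}, \tag{5.16}$$

where $C$ now also depends on $\Lambda$. By Theorem 4.1, the runtime has an upper bound of the same form.

**5.2 Grid selection alone** Finally, we show that the logarithms remain if we only select and damp basis functions, even if the choice is made with full knowledge of $f$. Let $u$ run through the tensor product basis of Sec. 3, and consider

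$$\check f=\sum_u\lambda_u\Big(\frac1M\sum_{i=1}^Mu(\boldsymbol x_i)\Big)u, \tag{5.17}$$

with finitely many nonzero weights $\lambda_u$. The weights may depend on $f$ and $M$ but not on the data. This includes every locally refined grid chosen in that way, with any diagonal regularization.

THEOREM 5.2. *Let $\sigma\in(0,p)$ not be an integer. There are a constant $L$ and a density $f\in\mathcal G(\sigma,1,d,L)$ such that, for all sufficiently large $M$, every estimator (5.17) satisfies*

$$\mathbb E\|\check f-f\|_2^2\ge c\,M^{-2\sigma/(2\sigma+1)}(\log M)^{d-1}.$$

*Here $c$ may also depend on $d$.*

*Proof.* Choose $\varphi\in C_c^\infty(0,1)$ orthogonal to the polynomials of degree less than $p$, with $(\varphi,\chi_1)_{L^2}=1$, and extend it periodically. For $h\in\mathbb N$ and small $\alpha>0$, the function

$$\psi(x)=1+\alpha\sum_{j\in h\mathbb N_0}2^{-\sigma j}\varphi(2^jx)$$

is a density with $\psi\ge\frac12$. It is a lacunary series and lies in $C^\sigma$, because $\sigma$ is not an integer.

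Consider its coefficient at $2^{j/2}\chi_1(2^jx-i)$ for $j\in h\mathbb N_0$. The term $j$ contributes $\alpha2^{-(\sigma+1/2)j}$. The terms $j'>j$ contribute nothing, by the vanishing moments of $\varphi$. By the vanishing moments of $\chi_1$, a term $j'<j$ contributes at most $C2^{-(p-\sigma)(j-j')}$ times as much as the term $j$. For sufficiently large fixed $h$, the coefficient is therefore at least $\frac\alpha22^{-(\sigma+1/2)j}$.

Let $f(\boldsymbol x)=\prod_k\psi(x_k)$, and let $m$ be the largest multiple of $h$ not exceeding $(\log_2M)/(2\sigma+1)$. There are at least $c(\log M)^{d-1}$ vectors $\boldsymbol j\in(h\mathbb N_0)^d$ with $|\boldsymbol j|=m$. Each of them gives $2^m$ basis functions $u$ with $(f,u)_{L^2}^2\ge c/M$. Since $f\ge2^{-d}$ and $\int u=0$, the variance of $u(\boldsymbol x_1)$ is at least $2^{-d}$. Each such $u$ thus contributes at least

$$(1-\lambda_u)^2\frac cM+\lambda_u^2\frac{2^{-d}}M\ge\frac{c'}M$$

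to the risk. The claim follows from $2^m/M\ge cM^{-\kappa}$. ∎

## 6 Conclusions

We showed that mixtures of smooth graphical models on the unit cube, with integrable products of Hölder norms, can be estimated at the minimax rate of a single factor. A sparse grid estimator with thresholded singular values attains this rate for all smoothness ratios in the range (4.5), without knowledge of the graph or the hidden variables. Its runtime is linear in the number of data points, and the costs of one evaluation do not depend on that number.

The dimension enters only through the constants, and (5.16) shows that their exponential growth is necessary when the hidden variables are unrestricted. We have not optimized the base of this exponential or the constant in the threshold, and we have not tested the method numerically.
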